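# Clumps, goals, and games: the Shannon switching game with several pairs of terminals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players alternately claim the edges of an undirected graph. Several pairs of vertices are given, and the player *join* wins if her edges connect at least one pair. For one pair this is the Shannon switching game. We solve the game for two pairs, and show that it is PSPACE-complete for three, even when they use only four vertices. More generally, regard the pairs as the edges of a fixed graph H. The winner can be found in polynomial time if H has no induced P₄, 3K₂, P₃+K₂ or K₃+K₂. For every other H the problem is PSPACE-complete.

## 1. Introduction.

The Shannon switching game is a classic application of matroid sums. Two players, *join* (she) and *cut* (he), alternately claim edges of an undirected graph G. Join wins if her edges connect a given pair of vertices. Lehman [Le] solved the game (see also [Ed, BW]). Gabow and Westermann [GW] fixed the graph, let the pair vary, and studied all the resulting games by means of the top clump and preclumps.

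This paper asks what happens when several of these games are played at once on the same edges. Call a pair of vertices a *goal*. Simultaneous play is no obstacle to join. If she can win each of several goals moving second, then she can win them all together, since each lies in a component of the top clump. The analogous statement for cut is false. On the path a–c–b–d he can defend the goal ab or the goal cd, but not both, because join opens with cb.

So let H be a simple graph whose vertices, the *terminals*, are vertices of G and whose edges are goals. In the *game G,H* join wins if she connects some goal, and cut wins if he separates all of them. Call H *tame* if it has no induced P₄, 3K₂, P₃+K₂ or K₃+K₂. (Here P_k is the path on k vertices and + is disjoint union.)

Table I lists our results. G has n vertices and m edges, and H has t vertices. The parameter τ bounds the time to find a largest union of two forests together with its top clump. One can take τ = O(m + n√(m + n log n)) by [GW], or τ = (m+n)^{1+o(1)} by using [AK] to find the forests.

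| Goals | Previous result | New result |
|---|---|---|
| one goal | O(τ) preprocessing, O(n) per query [GW] | |
| two goals | | O(τ) preprocessing, O(n) per query |
| H tame | | O(tτ + t³) if join starts, m times this if cut starts |
| H fixed, not tame | | PSPACE-complete, whoever starts |

*Table I. Finding the winner.*

For two goals we give an exact criterion, which rests on an uncrossing property of preclumps. A tame game reduces to fewer than t games having one or two goals. Complete graphs are tame, so this solves the game in which join must connect any two of t terminals. The goals ab, bc, cd form a graph that is not tame. Since every graph with at most two edges or at most three vertices is tame, hardness begins at exactly three goals and four terminals.

We have found no earlier study of this game. The closest hardness results change the board or abandon paths. Even and Tarjan [ET] prove that the switching game is PSPACE-complete when the players claim vertices, and vertex games with several terminals arise in the analysis of Hex [Ste, DS]. Duchêne et al. [DG+] prove PSPACE-completeness for edge games whose object is a perfect matching or a certain fixed subgraph.

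The optimization analog of our game is minimum multicut. It too is polynomial for two pairs [YK+], but it is NP-hard when the pairs form a triangle [DJ+]. The game therefore has a different boundary.

Section 2 reviews the basic strategies. Section 3 treats two goals, and Section 4 tame graphs. Section 5 identifies positions that cut wins, and Section 6 uses them to prove hardness. We close this section with terminology.

Graphs may have loops and parallel edges. *Identifying* vertices keeps all edges. *Shrinking* a vertex set identifies its vertices and discards the edges inside it. If X is a vertex set containing i(X) edges, put φ(X) = 2|X| − i(X). Then

φ(X∪Y) + φ(X∩Y) ≤ φ(X) + φ(Y).  (1)

A graph is *sparse* if its edges can be partitioned into two forests. Equivalently, φ(X) ≥ 2 for all nonempty X [NW]. We use vertex versions of the notions in [GW]. A *clump* is a vertex set whose induced subgraph has two edge-disjoint spanning trees. A sparse graph is *clumpless* if φ(X) ≥ 3 whenever |X| ≥ 2. In a clumpless graph a *preclump* is a set with φ(X) = 3.

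A *position* is the graph obtained by contracting join's edges and deleting cut's. A merged vertex keeps the names of its members. A game is a *join game* or a *cut game* if that player wins no matter who starts, and *neutral* if the first player wins.

An extra edge never harms its owner. So a strategy may pass, and strategies on disjoint edge sets may be combined by answering where the opponent has just played. Likewise deleting edges can only help cut, and identifying vertices can only help join. A player *pairs* two edges by answering either one with the other.

## 2. Clumps and basic strategies.

This section collects known tools, drawn from [Le] and [GW].

The maximal clumps partition the vertex set V. Those with more than one vertex are the components of a top clump. Shrinking them all gives a clumpless graph R(G). In a sparse graph the clumps are the sets with φ = 2, so shrinking a clump preserves φ on the sets that contain it.

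Suppose forests F₁, F₂ partition the edges, and join claims e ∈ F_i. The *exchange rule* tells cut to claim any edge of the path in F_{3−i} between the ends of e, or to pass if there is no such path. In the new position both sets are still forests.

**Lemma 2.1.**

(i) If V is a clump, join moving second can connect all of V.

(ii) If G is sparse and φ(V) = 3, join moving first can connect all of V.

(iii) If G is sparse, cut moving second can keep join's edges free of cycles.

**Proof.** Part (i) is in [Le]. In (ii) the edges partition into a spanning tree and a spanning forest with two components. Join claims a tree edge between the two components, and then (i) applies. For (iii), the exchange rule ensures that no position left to join has a loop. ∎

We apply (iii) after identifying some vertices. A path between two identified vertices becomes a closed trail, so cut can prevent all such paths.

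**Lemma 2.2.** Shrinking a clump does not change the winner, for any goals and either first player.

**Proof.** Shrinking can only help join. Conversely, she can combine a winning strategy for the shrunken graph with Lemma 2.1(i) inside the clump. ∎

The *rank* of a graph is the greatest number of edges in a sparse subgraph. For a single goal uv with u ≠ v, add two new edges uv. The game is join, neutral or cut according as the rank grows by 0, 1 or 2 [Le; GW, Section 7].

## 3. Two goals.

This section solves the game with goals ab and cd. For a set S of terminals let f(S) = min{φ(X) : S ⊆ X}. The main step is the following.

**Lemma 3.1.** Let a, b, c, d be distinct vertices of a clumpless graph G. If f(abcd) ≤ 5 then join wins moving first.

**Proof.** We use induction on n. If a goal lies in a preclump, join wins by Lemma 2.1(ii). So assume f(ab) = f(cd) = 4. Deleting an edge raises f by at most one, so we may assume f(abcd) = 5. Passing to an induced subgraph, we may also assume φ(V) = 5. Thus G has 2n − 5 edges.

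Call ac, bd, ad, bc the *sides*. The first two are *opposite*, as are the last two. A side is *rigid* if it lies in a preclump. An edge is *bad* if some preclump contains both that edge and a side whose opposite is rigid.

We claim that some edge is not bad. This is clear unless two opposite sides, say ac and bd, are rigid. By (1), two preclumps sharing at least two vertices have a union that is a preclump. So there are largest preclumps P ⊇ {a,c} and Q ⊇ {b,d}. They are disjoint, since otherwise φ(P∪Q) ≤ 3 + 3 − 2 < f(abcd). Hence together they contain at most 2n − 6 edges. The claim follows unless ad and bc are also rigid.

Suppose they are, with preclumps P′ ⊇ {a,d} and Q′ ⊇ {b,c}. By (1), both P∪P′ and Q∪Q′ have φ ≤ 4. Their intersection contains c and d, so it has φ ≥ 4. Hence their union has φ ≤ 4. This contradicts f(abcd) = 5 and proves the claim.

Join claims an edge e that is not bad. Let cut reply with g. Form G₁ from G by deleting g and duplicating e, and write φ₁ for its function φ. Then G₁ is sparse and φ₁(V) = 5. By Lemma 2.2 it suffices to show that join, moving first, wins on G₂ = R(G₁). This graph has fewer vertices than G, and its vertex set has φ = 5.

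If the terminals are distinct in G₂, induction applies. If the ends of a goal coincide, join has won. In the remaining case a side, say ac, lies in a clump P of G₁. Since φ₁(P) = 2, the set P is a preclump of G containing e. As e is not bad, bd is not rigid in G.

Now every set Y ⊇ {b,d} has φ₁(Y) ≥ 4. For otherwise φ(Y) = 4 and Y contains e. Then |P∩Y| ≥ 2, and (1) gives φ(P∪Y) ≤ 3 + 4 − 3 < f(abcd), which is impossible.

It follows that b ≠ d in G₂, and that identifying b with d gives a sparse graph whose vertex set has φ = 3. By Lemma 2.1(ii), join can connect the vertex a = c to b or to d. Either connection wins. ∎

**Theorem 3.1.** Let a, b, c, d be distinct vertices of a clumpless graph G. Form G′ by identifying a with b and c with d. Let ν be the fewest edges whose deletion makes G′ sparse. The game with goals ab, cd is a cut game if ν = 0, neutral if ν = 1, and a join game if ν ≥ 2.

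**Proof.** If G′ is sparse, cut wins moving second by Lemma 2.1(iii). Otherwise some nonempty vertex set of G′ has φ ≤ 1. Its preimage X in G either contains one goal and has φ(X) ≤ 3, or contains both and has φ(X) ≤ 5. Then join wins moving first, by Lemma 2.1(ii) or Lemma 3.1.

Thus join wins moving first exactly when ν ≥ 1. Applying this to each graph G − e shows that cut wins moving first exactly when ν ≤ 1. ∎

The theorem yields an algorithm for queries ab, cd on an arbitrary fixed graph. To *insert* an edge means to add it to the current two forests if the result is sparse. Otherwise the insertion *fails*. An insertion takes O(n) time by cyclic scanning [RT; GW, Lemma 3.1].

*Preprocessing Step.* Find R(G) and partition its edges into two forests.

*Query Step.* Work on a copy of R(G). If the ends of a goal coincide, report a join game. If the four terminals are distinct, insert ab, ab, cd, cd and count the failures. Otherwise rename the terminals so that a = c. Insert bd twice (unless b = d), then insert ab twice, and count the failures of ab only. Report cut, neutral or join according as the count is 0, 1 or larger.

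To verify this, note that adding two edges uv increases the rank of a graph to exactly two more than its rank with u and v identified [GW, Theorem 2.1]. So for distinct terminals the count is ν. If a = c, the game is the one-goal game on the graph with b and d identified, and the count implements the test of Section 2. Together with Lemma 2.2 this gives the following.

**Theorem 3.2.** After O(τ) preprocessing of G, any game on G with two goals can be classified in O(n) time. ∎

## 4. Tame goal graphs.

This section reduces a tame game to games with one or two goals. A *split* of H is a partition of its vertices into nonempty sets T₁, T₂ such that every pair with one end in each is a goal. Its *cross game* is played on the graph G\* obtained by identifying each T_i to a vertex t_i. The only goal of the cross game is t₁t₂.

**Lemma 4.1.** Let T₁, T₂ be a split of H, and let join move first in every game. She wins G,H if and only if she wins the cross game or one of the games G,H[T₁] and G,H[T₂].

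**Proof.** Sufficiency is clear. Suppose she loses all three games. Let X_i consist of the vertices of G that map into the maximal clump of G\* containing t_i. By Lemmas 2.1 and 2.2, X₁ and X₂ are disjoint, and no preclump of R(G\*) contains both t₁ and t₂. So identifying t₁ with t₂ in R(G\*) gives a sparse graph.

Cut plays on three disjoint edge sets. On the edges of this sparse graph he prevents cycles. On G[X_i] he defends the goals of H[T_i], which he can do because G[X_i] is a subgraph of G.

Consider a path of join between two terminals. If it had edges in R(G\*), they would form a closed trail in the sparse graph. So the path lies within X₁ or within X₂, and hence does not connect a goal. ∎

**Lemma 4.2.** A nonempty tame graph without isolated vertices is 2K₂ or has a split.

**Proof.** A connected graph with at least two vertices and no induced P₄ has a disconnected complement [Se], and so has a split. Suppose the graph is disconnected. It has just two components, as 3K₂ is excluded. A component with three or more vertices contains an induced P₃ or K₃. So both components are K₂. ∎

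The following recursive algorithm decides whether join wins moving first. She does so if and only if she wins one of the games that it solves.

*Base Step.* Discard the isolated vertices of H. If H is now empty, return. If H = 2K₂, solve the game by Theorem 3.2 and return.

*Split Step.* Find a split T₁, T₂ from the components of the complement of H. Solve the cross game. Recurse on H[T₁] and H[T₂].

Induced subgraphs of tame graphs are tame, so the two lemmas prove correctness. By induction fewer than t games are solved, each in time O(τ). There are O(t) calls, each spending O(t²) time on H. If cut starts, we try each of his first moves.

**Theorem 4.1.** Given G and a tame graph H, the winner can be found in time O(tτ + t³) if join moves first, and in m times that bound if cut moves first. ∎

## 5. Guarded positions.

This section develops the strategies with which cut will punish deviations in Section 6. There are five distinct terminals a, b, c, d, s, and the goals are

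ab, bc, cd, cs, ds.  (2)

The pairs ac, ad, bd and bs are not goals. The idea is that cut is safe once join cannot extend b without making it adjacent to d.

For a position P, form P° by deleting s and identifying b, c, d to one vertex r. Call P *admissible* if P° is sparse, P has an edge ac, and the only edge at s is bs.

**Lemma 5.1.** Suppose that in an admissible position join claims ac, bs, or an edge by where y is a nonterminal adjacent to d. Then cut wins.

**Proof.** Partition P° into forests F₁, F₂ with ac ∈ F₁. In the third case by and yd are parallel in P°, so each forest has one of them. Contracting that edge leaves each a forest, while in P the edge yd becomes an edge bd.

Cut claims an edge of the path from a to r in F₂, if this path exists. Now the remaining edges other than ac, bs and bd form a sparse graph when a is identified with r. By Lemma 2.1(iii) cut can prevent them from connecting two terminals. He also pairs bd, if it exists, with bs. So the terminal pairs that join connects are among {ac, bs} or among {ac, bd}. ∎

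An edge at b is *guarded* if it has one of two forms:

* by, where y is a nonterminal adjacent to d;
* bw, where w is a nonterminal with exactly three edges, leading to b, to c, and to a nonterminal y adjacent to d.

We call y the *guard* and w the *relay*. The *cell* of the edge is {by, yd} or {bw, cw, wy, yd}, respectively.

**Lemma 5.2.** Let P be admissible, with every edge at b other than bs guarded. Then cut wins moving second.

**Proof.** We use induction on the number of edges. In P° each cell consists of two disjoint trees spanning its vertices. A relay belongs to only one cell. So does a guard, since two cells with a common guard and j relays would put at least 2j + 3 edges on j + 2 vertices.

Let K consist of r and all guards and relays. Then K is a clump of P°, and by sparsity it contains only cell edges. Shrinking K gives a sparse graph. Partition that graph into forests F₁, F₂ with ac ∈ F₁. Let join claim e.

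*Case 1: e is ac, bs, or the edge by of a cell.* Apply Lemma 5.1.

*Case 2: e is any other cell edge.* If e = bw, cut claims cw. Otherwise he claims the cell's edge at b. What remains of the cell is nothing, or one nonterminal with edges to b and d, or one nonterminal with edges to c and d. The hypotheses still hold.

*Case 3: e ≠ ac joins a to K.* Its other end is c, d or a guard, because apart from bs all edges at b and at relays lie in cells. If the end is c, cut passes. If it is d, he claims ac. If it is a guard y, he claims the cell edge by or wy. The edge yd has then become ad, and he pairs it with ac.

After K is shrunk, e and ac are parallel, so e ∈ F₂. Hence F₁ − ac and F₂ − e remain forests when a is identified with K. Adding back the surviving cell edges, we see that the remaining edges other than ac, ad and bs form a sparse graph when a, b, c, d are identified. Cut applies Lemma 2.1(iii) to them. Join connects at most b to s, and a to one of c, d.

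*Case 4: e is any other edge.* Cut uses the exchange rule on F₁, F₂. He can avoid claiming ac, since a path consisting of ac alone arises only in Case 3. The terminals stay distinct and the cells are unchanged, so the hypotheses still hold. ∎

We also need a way to reach such positions. Call P *oriented* if bs is the only edge at s, and its other edges are directed so that the following conditions hold.

* No edge enters b, c or d. Exactly two edges enter each nonterminal. Exactly two enter a, one of them ac.
* Every set X of two or more vertices avoiding b, c, d, s has φ(X) ≥ 3.

The tails of the edges entering a vertex are its *parents*. Every vertex counts as its own descendant. An oriented position is admissible, since a vertex set X of P° that contains r has at most 2|X − r| edges.

**Lemma 5.3.** In an oriented position let edge k enter u, and let edge e ≠ k enter a descendant of u. Then P° − k remains sparse when e is contracted.

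**Proof.** Otherwise some set X containing e has φ(X) = 2 in P° − k. This set must contain r. It has 2|X − r| edges, so it contains both edges entering each vertex of X − r. Following a directed path backward from the head of e to u shows that u ∈ X. But one of the edges entering u has been deleted. ∎

## 6. Three goals and the remaining goal graphs.

This section proves hardness for every H that is not tame. We reduce from the truth problem for quantified Boolean formulas, which is PSPACE-complete [Sto]. Let Φ have variables x₁, …, x_N, quantified in that order, and clauses C₁, …, C_M. By the usual padding, each clause has three literals on distinct variables.

The graph G_Φ consists of the edge bs and the edges joining each vertex below to its two parents. Here h₀ = b and v₀ = h_N, the symbol ℓ ranges over the literals x_i and ¬x_i, and C_j = ℓ₁ ∨ ℓ₂ ∨ ℓ₃.

| Vertex | Parents |
|---|---|
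| z_i, for x_i existential | h_{i−1}, c |
| w(ℓ), for x_i existential | z_i, c |
| z_i, for x_i universal | h_{i−1}, w(¬x_i) |
| w(x_i), for x_i universal | z_i, c |
| w(¬x_i), for x_i universal | w(x_i), c |
| g_i | w(x_i), w(¬x_i) |
| h_i | g_i, c |
| y(ℓ) | w(ℓ), d |
| p_j | y(ℓ₁), y(ℓ₂) |
| q_j | p_j, y(ℓ₃) |
| v_j | v_{j−1}, q_j |
| a | v_M, c |

This graph is simple. For either quantifier, both vertices w(ℓ) are adjacent to z_i and c. An existential variable also has the edge cz_i, where a universal one has the edge w(x_i)w(¬x_i).

In the intended play join grows a path from b toward a. It passes through one vertex w(ℓ) of each variable, and that literal becomes false. The path can then get past v_j only if C_j is true.

**Lemma 6.1.** If Φ is true then join, moving first on G_Φ − {ac, bs}, connects one of ab, bc, cd.

**Proof.** Join will declare some pairs of edges. Say a vertex is *tied* to a set of terminals if her edges connect it to that set no matter which edge she gets from each pair. A *threat* is an edge whose capture guarantees a goal in the same sense.

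Suppose there is a threat and it is cut's turn. If he plays in a pair, join answers and it is his turn again. If he makes any other move except claiming the threat, he loses. So we may assume that he claims it.

Let u have an unclaimed edge to a vertex tied to c, and another to a vertex tied to {b,d}. Join can claim either edge, making the other a threat. Thus she *takes* u for the side she prefers and keeps the move.

Join handles the variables in order, starting each with h_{i−1} tied to b. If x_i is existential she takes z_i for b. She chooses the true literal ℓ by a winning strategy for Φ, takes w(ℓ) for c, and takes w(¬ℓ) for b.

If x_i is universal she claims h_{i−1}z_i. Write z = z_i, and let w, w′ be the two vertices w(ℓ). Suppose cut claims none of zw, zw′, cw, cw′, ww′. Then join claims ww′, pairs zw with zw′ and cw with cw′, and connects bc. So, after exchanging names if necessary, he claims cw, zw′ or ww′.

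* If he claims cw, she claims cw′ (threatening zw′) and then zw (threatening ww′).
* Otherwise she claims zw (threatening cw) and then cw′ (threatening whichever of zw′, ww′ is left).

Now w is tied to b and w′ to c. She regards the literal of w′ as the one that the universal player has made true.

For either quantifier she next takes g_i and then h_i for b. After the last variable the assignment satisfies every clause.

Give y(ℓ) the truth value of ℓ, and give p_j and q_j the disjunction of their parents' values. Join processes these vertices, parents first.

* If a vertex is false she pairs its two entering edges, which ties it to {b,d}.
* If it is true and both parents are tied to c, she again pairs the entering edges, which ties it to c.
* Any other true vertex has one parent tied to c and one tied to {b,d}. She takes it for c.

Every q_j is now tied to c. She takes v₁, …, v_M for b and then claims v_M a. ∎

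**Lemma 6.2.** If Φ is false then cut, moving second on G_Φ, defends all five goals (2).

**Proof.** Cut maintains an oriented position with a distinguished *key edge*. (We check that the positions are oriented at the end.) The descendants of the head of the key edge are *ahead*, and the other nonterminals are *behind*. The edges of a cell will always be the edges entering its guard and relay, so those vertices are behind. At join's turn the position has one of two forms.

In a *plain position* the key edge leaves b, and every other edge at b except bs is guarded. The initial position is plain, with key edge bz₁.

In a *fork* for x_i, the vertex z_i has merged into b. The vertices g = g_i and h = h_i have all their original edges, and the key edge is gh. Each of the two vertices w(ℓ) either has merged into b or is open, and at least one is open. Here w(ℓ) is *open* if its parents are b and c, its only children are g and y(ℓ), and the other parent of y(ℓ) is d. Every edge at b is guarded, apart from bs and the edges to g and to open vertices.

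Let join claim e. Cut uses the first step below that applies.

*Side Step: e is ac, bs, or the edge by of a cell.* Cut wins by Lemma 5.1.

*Ahead Step: e enters a vertex ahead and is not the key edge.* Cut claims the key edge. Contracting e keeps the terminals distinct and does not damage a cell or an open vertex. So by Lemma 5.3 the new position is admissible. If the position was plain, Lemma 5.2 now applies. If it was a fork, g has only two edges left. Cut pairs them and treats g as deleted. The open vertices become relays, and again Lemma 5.2 applies.

*Fork Step: the position is a fork and e has one of the following forms.* Here w denotes an open vertex w(ℓ), with y = y(ℓ) and w′ = w(¬ℓ).

1. e = bw. Cut claims cw. If w′ is open the position is still a fork. Otherwise both parents of g are b, and cut concedes g by merging it into b. The route is h.
2. e is cw, wy or dy. Cut claims bw. The one nonterminal left from w and y gets parents c, d. The route is w′, g, h.
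3. e enters g. Cut claims the other edge entering g. The tail of that edge, if open, becomes a relay. The route is the tail of e (now merged with g), then h.
4. e = gh. Cut chooses an open w and claims wg, so w becomes a relay. The merged vertex g = h has parents w′, c. The route is w′, h.

From each *route* omit any vertex that has merged into b. What remains is a directed path that starts at a child of b and continues to z_{i+1} (to v₁ if i = N). The position is now plain, and its key edge goes from b to the first vertex of the route.

*Behind Step: e enters a vertex u behind.* If u is a guard with relay w, cut claims bw, and the nonterminal left from the cell gets parents c, d. Otherwise he claims the other edge entering u. The form of the position is unchanged.

*Advance Step: the position is plain and e is its key edge bu.* There are four cases.

1. u = z_i with x_i existential. Cut claims cz_i, producing a fork with two open vertices.
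2. u = z_i with x_i universal. Cut's winning strategy for Φ selects a literal ℓ to be false. Put w = w(ℓ) and w′ = w(¬ℓ). He claims z_i w′, gives w the parents b, c, and gives w′ the parents w, c. The position is plain with key edge bw. When join claims this edge he claims cw, producing a fork with w′ open.
3. u is on a route. Cut claims the other edge entering u, and the key edge moves to the next vertex. The only other possible child of u is a vertex y(ℓ). It now has parents b, d, so its edge from b is guarded.
4. u = v_j. If C_j is true under the assignment defined next, cut claims q_j v_j and the key edge moves on. A false clause is treated below.

When a fork for x_i ends, one of its vertices w(ℓ) has merged into b or lies on the route. So before the key edge reaches z_{i+1} (or v₁), some y(ℓ) of this variable acquires the parents b, d. Cut declares such a literal ℓ false. For a universal variable he uses the literal that he selected. The later variables, the vertices v_j and the terminal a are all ahead, so the Ahead Step has protected them in the meantime. Since Φ is false, the resulting assignment falsifies some clause. Let C_j be the first.

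A vertex y(ℓ) with parents b, d keeps them or merges into d, unless the Side Step ends the game. The vertices p_j and q_j keep their parents or merge into one of them. Hence the vertex containing q_j is not a descendant of c.

When join claims the key edge bv_j, cut claims v_M a. This leaves ac as the only edge at a. The former edge q_j v_j now ends at b, and cut pairs it with bs. He also pairs the two edges entering each nonterminal.

From the latter pairs join gets at most one edge entering each vertex. In the graph formed by those edges, the component of each of b, c, d consists of descendants of that terminal. So these three components are distinct, and q_j is not in the component of c. Thus join connects at most a to c, and b to one of d, s. Cut wins.

Finally we check that the plain positions and forks above are oriented. Every step preserves the required numbers of entering edges and creates no directed cycle. No nonterminal ever contains two vertices w(ℓ) or two vertices y(ℓ), and the literals of each clause are distinct. It follows that the two parents of a vertex coincide only when they are a terminal. Hence deleting b, c, d, s leaves a simple graph.

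The only directed cycles of this graph are the triangles of the universal variables not yet reached. Reverse the edge from w(¬x_i) to z_i in each such triangle. The graph becomes acyclic, and every indegree is still at most two because c has been deleted. So any set X of two or more of its vertices contains at most 1 + 2(|X| − 2) edges. That is, φ(X) ≥ 3. ∎

**Theorem 6.1.** Let H be a fixed graph that is not tame. Deciding the winner of G,H is PSPACE-complete, for either first player, even when G is simple.

**Proof.** A game lasts at most m moves, so the problem is in PSPACE. For hardness, first let join start and let H be one of the four forbidden graphs.

For P₄ use G_Φ with goals ab, bc, cd. By Lemmas 6.1 and 6.2, join wins exactly when Φ is true.

For K₃+K₂ use G_Φ with goals cd, cs, ds, ab. If Φ is false, Lemma 6.2 applies. If Φ is true, join follows Lemma 6.1 and pairs ac with bs. Should she connect b to c, her edge from this pair completes the goal ab or cs.

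For P₃+K₂ attach a new K₄ to G_Φ at b, and let b′ be another vertex of it. Use the goals ab′, bc, cd. For 3K₂ also attach a K₄ at c, with another vertex c′, and use ab′, bc, c′d. Since K₄ is a clump, Lemma 2.2 makes both games equivalent to the game for P₄.

For general H, apply the appropriate construction to a forbidden induced subgraph. Make the other terminals isolated vertices of G, so that no other goal can be connected.

If cut is to start, add an edge between the ends of the goal ab (or ab′). He must claim it, after which join starts in the game above. ∎
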